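\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\spt}{\operatorname{spt}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Feedback Relaxation of Nonlocal Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlocal balance law with a semi-linear source, Lipschitz coefficients and a compact control set, where the control may depend on the position. If the initial measure is compactly supported and has no atoms, we prove that every trajectory generated by a measurable relaxed feedback is a uniform limit of trajectories generated, from the same measure, by well-posed ordinary feedbacks. These can be taken smooth when the control set is convex and the coefficients are Lipschitz in the control. For a measure with atoms, we bound the error in terms of the largest atom and exhibit a system for which density fails.
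\end{abstract}

\section{Introduction}

This paper concerns optimal control on the cone $\mathcal X\doteq\mathcal M_c^+(\R^n)$ of compactly supported nonnegative measures. The data are an interval $I\doteq[0,T]$, a compact set $U\subset\R^m$, a probability measure $\vartheta\in\mathcal X$, a continuous function $\ell\colon\mathcal X\to\R$, and maps
\[
F\colon I\times U\times\mathcal X\times\R^n\to\R^n,\qquad G,L\colon I\times U\times\mathcal X\times\R^n\to\R .
\]
The problem is
\[
(P)\qquad \ell(\mu_T)+J(\mu,u)\to\inf,\qquad J(\mu,u)\doteq\int_I\!\int L_t\big(u_t(x),\mu_t,x\big)\d\mu_t(x)\d t,
\]
where $\mu_0=\vartheta$ and
\begin{equation}\label{eq:law}
\partial_t\mu_t+\nabla_x\cdot\big[F_t\big(u_t(x),\mu_t,x\big)\,\mu_t\big]=G_t\big(u_t(x),\mu_t,x\big)\,\mu_t .
\end{equation}

Since the control depends on $x$, there are two natural readings of $(P)$.
\begin{itemize}
\item One may admit every Borel feedback with values in the probability measures on $U$, together with every distributional solution of the averaged equation. We call such pairs \emph{generalized processes} and denote the value by $V(\vartheta)$. A minimizer exists under our hypotheses, but its feedback need not determine the motion.
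\item One may admit only \emph{well-posed} feedbacks $u\colon I\times\R^n\to U$. For these, the solution is unique, is carried by a flow, and depends Lipschitz continuously on the initial measure. We denote the value by $V_{\rm wp}(\vartheta)$.
\end{itemize}
Clearly $V\le V_{\rm wp}$. We ask when the second class is dense in the first.

\subsection{Motivation}

Pogodaev and Staritsyn~\cite{PS25} studied \eqref{eq:law} under \emph{ensemble} controls, which depend on time only. They attached a weight $y$ to each agent and represented the balance law as the barycentric projection of a continuity equation in $(x,y)$, and then as an ODE in a Hilbert space. They proposed to use this reduction for theorems of Filippov--Wa\.zewski and bang-bang type, and expected it to extend to controls depending on $x$.

For such controls the reduction meets a new difficulty. A feedback in the lifted equation can read the weight of an agent, and a control in the Hilbert space can read its label. A feedback in \eqref{eq:law} can read neither. Thus it is no longer clear that the three problems have the same value.

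The underlying question is present even when $G=0$. One part of mean-field control theory works with Lipschitz feedbacks~\cite{FS,BR19}. Its relaxation theorem~\cite{BF} concerns families of vector fields with a \emph{common} Lipschitz bound. Another part works with measurable feedbacks~\cite{FLOS,JMQ}, whose value is known to agree with that of label-dependent controls after convexification~\cite{CLOS}; see also~\cite{AK}. The two theories meet when an optimal feedback is itself Lipschitz, which is proved in~\cite{BR21} under a coercivity condition. For local control-affine balance laws, the recent paper~\cite{WR} enlarges Lipschitz feedbacks to Borel ones and proves that the enlarged problem has a tight relaxation. We know of no general theorem that leads back from measurable feedbacks to regular ones.

\subsection{Example: Opinion Dynamics}

Consider a controlled version of the model with time-varying influence from~\cite{Duteil}:
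\begin{equation}\label{eq:agents}
\dot x_i=\sum_{j=1}^N m_j\,\psi(x_j-x_i)+u_i\,b(x_i),\qquad
\dot m_i=m_i\sum_{j=1}^N m_j\,S(x_i,x_j),\qquad |u_i|\le1 .
\end{equation}
Here $\psi,b,S$ are bounded and Lipschitz, $S(x,x')=-S(x',x)$, and $\sum_i m_i=1$. The corresponding coefficients are
\[
F(u,\mu,x)=\int\psi(x'-x)\d\mu(x')+u\,b(x),\qquad G(\mu,x)=\int S(x,x')\d\mu(x').
\]
The total influence is conserved, so we may divide both integrals by $\max\{1,\mu(\R^n)\}$. The model then satisfies all our assumptions.

A planner who addresses each agent separately chooses $N$ functions $u_i$. A common policy is a single smooth rule $u_i=u_t(x_i)$. The control acts in only one direction, so agents who follow a common policy may be unable to pass one another. Nevertheless, we will see that one policy, independent of $N$, is almost optimal for all large $N$ if the initial distributions converge to a measure without atoms.

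\subsection{Goals, Main Ideas and Contribution}

We assume that the coefficients are continuous in $(t,u)$, locally Lipschitz in $(\mu,x)$, and satisfy the growth bounds of~\cite{PS25}. Our main result, Theorem~\ref{thm:main}, says that every generalized process can then be followed by a well-posed feedback with finitely many values. The error in the trajectory and in the running cost is controlled by the largest atom of $\vartheta$. If $U$ is convex and the coefficients are Lipschitz in $u$, the feedback can be taken $C^\infty$ instead.

In particular, the error is arbitrarily small when $\vartheta$ has no atoms, and then $V_{\rm wp}(\vartheta)=V(\vartheta)$. The measure may be singular. The velocity sets may be nonconvex, have empty interior, and change dimension from point to point. Conversely, every measure with an atom admits a problem with a gap (Theorem~\ref{thm:gap}). As far as we know, the density statement is new for conservative equations too. It is a dynamic counterpart of the equality of the Monge and Kantorovich values for a nonatomic source~\cite{Pratelli}.

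Mollification of the solution does not prove it. Mollification changes the initial measure and violates the constraint on velocities, and the large Lipschitz constant of the resulting field can amplify both errors. The lift of~\cite{PS25} does not prove it either, because the lifted trajectories are in general not approximable (Example~\ref{ex:lift}).

We construct the feedback directly. On a short time step and in a small block of space, the velocity set is almost constant. We gather the mass into clusters along the directions in which this set is thick. We then replace the desired motion by routes that never cross, preserving both the final distribution and the total use of each control. The second invariant accounts for the source and the running cost. Finally, we cut each cluster into pieces that move away from one another. The size of the atoms enters only at this last stage.

Several ingredients are borrowed. Compression of cells before moving them is used for controllability in~\cite{DMR}. Exchanging the tails of crossing paths is the shortening argument of optimal transport~\cite[Chapter~8]{Villani}. The cut is a power diagram with prescribed masses~\cite{AHA}, and the passage to ordinary controls is a form of chattering~\cite{Warga}.

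\subsection{Notations and Conventions}

We write $\B$ for the closed unit ball, $\mathcal P(A)$ for the probability measures on $A$, $X_\sharp\mu$ for a pushforward, and $|\mu|$ for the total variation norm. The mass of the largest atom is
\[
a(\mu)\doteq\max_x\mu(\{x\}).
\]
The cone $\mathcal X$ carries the Kantorovich--Rubinstein norm
\[
\|\mu\|_K\doteq\sup\big\{\langle\mu,\phi\rangle:\ \|\phi\|_{\Lip}\le1\big\},\qquad \|\phi\|_{\Lip}\doteq\max\{\|\phi\|_\infty,\Lip(\phi)\}.
\]
For measures of equal mass, $W_1$ is the optimal transport cost with cost function $|x-x'|$.

The set $\Sigma\doteq\mathcal P(U)$ is compact in the weak topology, and we fix some $\sigma_0\in\Sigma$. The letter $H$ stands for any of $F,G,L$. For $\sigma\in\Sigma$ we put $H_t(\sigma,\mu,x)\doteq\int H_t(u,\mu,x)\d\sigma(u)$.

All initial measures belong to $\mathcal P(E_0)$, where $E_0$ is a fixed closed ball. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $n,T,E_0$ and the coefficients.

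\section{Approximation by Well-Posed Feedbacks}

\subsection{Assumptions}

The first assumption is in force throughout. For $F$ and $G$ it is the basic hypothesis of~\cite{PS25}.

\begin{assumption}\label{as1}~
\begin{itemize}
\item Each $H\in\{F,G,L\}$ is continuous in $(t,u)$.
\item For every compact $E\subset\R^n$ there is $M_E$ such that
\[
|H_t(u,\mu,x)-H_t(u,\mu',x')|\le M_E\big(|x-x'|+\|\mu-\mu'\|_K\big)
\]
for all $t\in I$, $u\in U$, $x,x'\in E$ and $\mu,\mu'\in\mathcal M^+(E)$.
\item There is $c>0$ such that $|F_t(u,\mu,x)|\le c(1+|\mu|)$ and $|G_t(u,\mu,x)|\le c$.
\end{itemize}
\end{assumption}

The second one is needed only to obtain smooth feedbacks.

\begin{assumption}\label{as2}
The set $U$ is convex, and the Lipschitz estimate above holds jointly in $(u,\mu,x)$.
\end{assumption}

\subsection{State Equation}

\begin{definition}
A \emph{generalized process} is a pair $(\mu,\lambda)$, where $\lambda\colon I\times\R^n\to\Sigma$ is Borel, $\mu\colon I\to\mathcal X$ is a continuous curve with supports in a common compact set, and \eqref{eq:law} holds in distributions with $\lambda$ in place of $u$. Its running cost $J(\mu,\lambda)$ is defined by the same substitution.
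\end{definition}

We use the following superposition principle; see \cite{Maniglia}, \cite[Theorem~1.1]{BCF} and, for this normalization, \cite[Proposition~2]{WR}.

\begin{lemma}\label{lem:sup}
Let $f,g$ be bounded Borel maps. Let $\mu\colon I\to\mathcal X$ be a continuous solution of $\partial_t\mu+\nabla\cdot(f\mu)=g\mu$ with supports in a common compact set. Then there is a finite nonnegative measure $\mathbb Q$ on $C(I;\R^n)$, concentrated on absolutely continuous solutions of $\dot X=f_t(X)$, such that
\[
\mu_t=X_{t\sharp}(Y_t\,\mathbb Q),\qquad Y_t\doteq\exp\int_0^t g_s(X_s)\d s,\qquad t\in I .
\]
\end{lemma}

Along any process we therefore have $|\mu_t|\le e^{cT}$. The speeds are bounded, the supports lie in a fixed ball $E$, and
\begin{equation}\label{eq:liptime}
\|\mu_t-\mu_s\|_K\le C|t-s| .
\end{equation}
The set $\mathcal K\doteq\{\mu\in\mathcal M^+(E):|\mu|\le e^{cT}\}$ is compact. On $I\times U\times\mathcal K\times E$ the coefficients are bounded and uniformly continuous. Let $\omega$ be a common nondecreasing modulus of their continuity in $t$.

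We make two normalizations. For $x\notin E$ we replace $x$ by its nearest point in $E$, which affects no process and makes the coefficients globally Lipschitz in $x$. We also assume that $|F|\le1$ for $\mu\in\mathcal K$. This is achieved by stretching time, which does not increase $\omega$.

\begin{definition}
A Borel map $u\colon I\times\R^n\to U$ is a \emph{well-posed feedback} if the following holds. For every $\vartheta\in\mathcal P(E_0)$, equation \eqref{eq:law} has exactly one solution starting from $\vartheta$. This solution has the form $X_{t\sharp}(Y_t\vartheta)$, where $X(x)$ is the unique characteristic issued from $x$. The solution, in the uniform metric, and its running cost are Lipschitz functions of $\vartheta$.
\end{definition}

Generalized processes include all motions in which the agents are steered individually.

\begin{lemma}\label{lem:ind}
Let $(\Omega,\mathbb P)$ be a probability space, and let $\upsilon\colon I\times\Omega\to U$ be measurable. Suppose that measurable $X,Y$ satisfy
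\[
\dot X=F_t(\upsilon_t,\mu_t,X),\qquad \dot Y=G_t(\upsilon_t,\mu_t,X)\,Y,\qquad Y_0=1,\qquad \mu_t=X_{t\sharp}(Y_t\mathbb P),
\]
with $\mu_0\in\mathcal P(E_0)$. Then $\mu$ belongs to a generalized process whose running cost is $\int_I\mathbb E[Y_tL_t(\upsilon_t,\mu_t,X_t)]\d t$.
\end{lemma}

\begin{proof}
The image of $Y\d t\d\mathbb P$ under $(t,X_t,\upsilon_t)$ has the $(t,x)$-marginal $\mu_t\d t$. Let $\lambda$ be its disintegration with respect to this marginal. Differentiating $\mathbb E[Y_t\phi(X_t)]$ gives the weak form of \eqref{eq:law}. The formula for the cost follows from the definition of $\lambda$.
\end{proof}

The construction will take place in an intermediate class. A feedback is called \emph{blended} if
\[
\lambda_t(x)=\sum_{j=1}^p\chi_j(t,x)\,\sigma_j,\qquad \sigma_j\in\Sigma,\quad \chi_j\ge0,\quad \sum_j\chi_j=1,
\]
where the $\chi_j$ are smooth with bounded first derivatives on each of finitely many strips $[t_i,t_{i+1})\times\R^n$. The closed-loop coefficients are then Lipschitz in $(\mu,x)$. The solution is unique and equals $\nu_t=X_{t\sharp}(Y_t\vartheta)$, where each $X_t$ is a homeomorphism~\cite{PS22,PS25}. In particular,
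\begin{equation}\label{eq:atoms}
a(\nu_t)\le e^{cT}a(\vartheta).
\end{equation}

\begin{lemma}\label{lem:chatter}
The trajectory and the running cost of a blended feedback can be approximated arbitrarily well by those of a well-posed feedback with finitely many values. Under Assumption~\ref{as2}, they can also be approximated by those of a well-posed feedback of class $C^\infty$.
\end{lemma}

\begin{proof}
In this proof constants may depend on the blended feedback $\lambda$. It suffices to find, for any $\epsilon>0$, a well-posed $u$ such that
\begin{equation}\label{eq:avg}
\Big|\int_0^t\big[H_s(u_s(X_s),\nu_s,X_s)-H_s(\lambda_s(X_s),\nu_s,X_s)\big]\d s\Big|\le\epsilon
\end{equation}
for all $t$, all $1$-Lipschitz curves $X$ and all trajectories $\nu$. Indeed, let $(X,Y)$ and $(X',Y')$ be the characteristics of $u$ and $\lambda$, and put
\[
\Delta(t)\doteq\sup_{x\in E_0}\big(|X_t-X'_t|+|\log Y_t-\log Y'_t|\big).
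\]
The two states differ by at most $C\Delta(t)$. Since the closed-loop coefficients of $\lambda$ are Lipschitz, \eqref{eq:avg} and Gronwall's lemma give $\Delta\le C\epsilon$. An integration by parts in $t$ gives the same bound for the difference of the costs.

Replacing the $\sigma_j$ by nearby finitely supported measures changes the integrand in \eqref{eq:avg} uniformly little. So we may assume that $\sigma_j=\delta_{u_j}$. Divide the strips into intervals $[t_k,t_k+\tau_k)$ with $\tau_k\le\tau$. On each interval set
\[
\theta_j(x)\doteq t_k+\tau_k\sum_{i\le j}\chi_i(t_k,x),\qquad u_t(x)\doteq u_j\quad\text{if }\ \theta_{j-1}(x)\le t<\theta_j(x).
\]
For small $\tau$ we have $\Lip(\theta_j)\le C\tau_k\le1/2$. Along a $1$-Lipschitz curve, the function $t-\theta_j(X_t)$ then increases at rate at least $1/2$. It has a unique zero $s_j[X]$ in the closed interval, and
\[
s_j[X]=\theta_j(X_{t_k})+O(\tau_k^2),\qquad |s_j[X]-s_j[X']|\le C\tau_k\|X-X'\|_\infty .
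\]
The first relation gives \eqref{eq:avg} with right-hand side $C(\tau+\omega(\tau))$. The second gives, for continuous $\mathcal K$-valued curves $\nu,\nu'$,
\begin{multline*}
\int_{t_k}^{t_k+\tau_k}\big|H_t(u_t(X_t),\nu_t,X_t)-H_t(u_t(X'_t),\nu'_t,X'_t)\big|\d t\\
\le C\tau_k\Big(\|X-X'\|_\infty+\max_t\|\nu_t-\nu'_t\|_K\Big),
\end{multline*}
where the maxima are taken over this interval.

Hence, for small $\tau$ and frozen $\nu$, the Picard map is a contraction on the $1$-Lipschitz curves with a given initial point. The resulting characteristic, its weight and its running cost are Lipschitz in the initial point and $C\tau$-Lipschitz in $\nu$. Consequently, the map that sends $\nu$ to the curve transported by these characteristics is also a contraction, and it is Lipschitz in the state at time $t_k$. Its fixed point solves \eqref{eq:law}, and every solution is a fixed point by Lemma~\ref{lem:sup}. Passing through the finitely many intervals, we conclude that $u$ is well-posed.

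Under Assumption~\ref{as2}, extend $u$ by a constant value outside $I$ and mollify it in $t$ at a scale $\tau'$. Up to a constant, $u$ is a finite linear combination of functions $\mathbf 1_{\{t\ge\theta(x)\}}$ with $\theta$ smooth and $1/2$-Lipschitz. The result is therefore smooth, Lipschitz and $U$-valued, hence well-posed. For fixed $\tau$, it differs from $u$ along any $1$-Lipschitz curve on a set of times of measure $O(\tau')$. So it also satisfies \eqref{eq:avg} when $\tau$ and then $\tau'$ are small.
\end{proof}

\subsection{Euler Step}

Fix an interval $[t,t+h]\subset I$ with $h\le1$, and write $J_{t,h}$ for the running cost on it. A \emph{plan over} $\mu\in\mathcal K$ is a nonnegative measure $\pi$ on $\R^n\times\Sigma$ with first marginal $\mu$. Its Euler step $\mathcal E\pi$ and its cost $\mathcal L\pi$ are defined by
\begin{align*}
\langle\mathcal E\pi,\phi\rangle&\doteq\int\Big[\phi\big(x+hF_t(\sigma,\mu,x)\big)+h\,G_t(\sigma,\mu,x)\,\phi(x)\Big]\d\pi(x,\sigma),\\
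\mathcal L\pi&\doteq h\int L_t(\sigma,\mu,x)\d\pi(x,\sigma).
\end{align*}

\begin{lemma}\label{lem:euler}
For every generalized process $(\mu,\lambda)$ and every $\nu\in\mathcal K$ there is a plan $\pi$ over $\nu$ such that
\begin{align*}
\|\mathcal E\pi-\mu_{t+h}\|_K&\le(1+Ch)\|\nu-\mu_t\|_K+Ch\big(h+\omega(h)\big),\\
|\mathcal L\pi-J_{t,h}(\mu,\lambda)|&\le Ch\|\nu-\mu_t\|_K+Ch\big(h+\omega(h)\big).
\end{align*}
\end{lemma}

\begin{proof}
Take $\mathbb Q$ from Lemma~\ref{lem:sup}. Assign to each path its mean control $\sigma\doteq h^{-1}\int_t^{t+h}\lambda_s(X_s)\d s$. By \eqref{eq:liptime}, up to errors $O(h(h+\omega(h)))$ we have
\[
X_{t+h}=X_t+hF_t(\sigma,\mu_t,X_t),\qquad Y_{t+h}=Y_t\big(1+hG_t(\sigma,\mu_t,X_t)\big),
\]
and the cost of the path is $hY_tL_t(\sigma,\mu_t,X_t)$. Thus $\pi^0\doteq(X_t,\sigma)_\sharp(Y_t\mathbb Q)$ proves the lemma for $\nu=\mu_t$.

For general $\nu$ we use the primal formula for $\|\cdot\|_K$ from~\cite{PR14,PR16}. It provides a nonnegative measure $\Pi$ on $\R^{2n}$ with marginals $\mu'\le\mu_t$ and $\nu'\le\nu$ such that
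\[
|\mu_t-\mu'|+|\nu-\nu'|+\int|x-x'|\d\Pi=\|\nu-\mu_t\|_K .
\]
Let $\pi^0_x$ be the disintegration of $\pi^0$, and put
\[
\pi\doteq\int\delta_{x'}\otimes\pi^0_x\d\Pi(x,x')+(\nu-\nu')\otimes\delta_{\sigma_0}.
\]
Then, for every continuous $\Psi$,
\[
\Big|\int\Psi\d(\pi-\pi^0)\Big|\le\|\nu-\mu_t\|_K\,\sup_\sigma\|\Psi(\cdot,\sigma)\|_{\Lip}.
\]
If $\|\phi\|_{\Lip}\le1$, the last supremum is at most $1+Ch$ for the integrand of $\mathcal E$, and at most $Ch$ for that of $\mathcal L$. Changing the measure argument from $\mu_t$ to $\nu$ alters either integrand by at most $Ch\|\nu-\mu_t\|_K$.
\end{proof}

\subsection{Splitting of a Cluster}

A plan may send mass from one point in several directions, which a flow cannot do. The next lemma provides a substitute. Its admissible velocity error $\eta$ does not depend on how concentrated the cluster is.

\begin{lemma}\label{lem:split}
Let $\rho\in\mathcal X$ and $\eta,\epsilon>0$. Let $q_1,\dots,q_k\in\R^n$ satisfy $|q_i-q_j|>2\eta$ for $i\ne j$, and let $m_1,\dots,m_k>0$ have sum $|\rho|$. Then there are compact sets $K_j\subset\spt\rho$ such that
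\[
\rho(K_j)\le m_j,\qquad \sum_j\big(m_j-\rho(K_j)\big)\le k^2a(\rho)+\epsilon,
\]
and the sets $K_j+\tau(q_j+\eta\B)$ are pairwise disjoint for every $\tau\ge0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, almost every $p\in\R^n$ satisfies
\[
(\rho\otimes\rho)\{(x,x'):\ x\ne x',\ p\cdot x=p\cdot x'\}=0 .
\]
For such $p\neq0$ and any hyperplane $Z$ orthogonal to $p$ we have $\rho(Z)^2=\sum_{x\in Z}\rho(\{x\})^2$, whence $\rho(Z)\le a(\rho)$. Choose $p_j$ close to $q_j$ so that all differences $p_i-p_j$, $i\ne j$, have this property and
\begin{equation}\label{eq:mono}
(p_i-p_j)\cdot(q_i-q_j)>2\eta\,|p_i-p_j| .
\end{equation}

Consider the convex function
\[
(c_1,\dots,c_k)\mapsto\int\max_j\,(p_j\cdot x-c_j)\d\rho(x)+\sum_jm_jc_j .
\]
It is invariant under a common shift of the $c_j$ and coercive on $\{\min_jc_j=0\}$, so it has a minimum point. At that point, let $O_j$ be the open set of those $x$ for which $j$ is the only maximizing index. The right derivative in $c_j$ equals $m_j-\rho(O_j)$, so $\rho(O_j)\le m_j$.

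The complement of $\bigcup_jO_j$ lies in fewer than $k^2$ hyperplanes, each of mass at most $a(\rho)$. Inner regularity now gives compact sets $K_j\subset O_j\cap\spt\rho$ with the required masses. If $x\in K_i$ and $x'\in K_j$ with $i\neq j$, then $(p_i-p_j)\cdot(x-x')>0$. By \eqref{eq:mono}, this inequality persists when $x$ and $x'$ are displaced by elements of $\tau(q_i+\eta\B)$ and $\tau(q_j+\eta\B)$.
\end{proof}

\subsection{Realization of an Euler Step}

\begin{proposition}\label{prop:step}
There are constants $\delta_0\in(0,1)$ and $C$ with the following property. Suppose that
\[
0<\delta\le\delta_0,\qquad h+\omega(h)\le\delta^{10^{n+1}},\qquad a(\vartheta)\le(2h)^{3n},\qquad [t,t+h]\subset I .
\]
Let $\nu=\nu_t$ be reached from $\vartheta$ by a blended feedback, and let $\pi$ be a plan over $\nu$. Then this feedback has a blended continuation $\lambda$ to $[t,t+h]$ whose state and running cost satisfy
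\[
\|\nu_{t+h}-\mathcal E\pi\|_K+|J_{t,h}-\mathcal L\pi|\le C\delta h .
\]
\end{proposition}

\begin{proof}
We pass to the time $s=(t'-t)/h\in[0,1]$ and the position $\xi=x/h$. Velocities are unchanged, and we keep the names $\nu,\pi$ for the rescaled measures. A \emph{particle} is a characteristic $s\mapsto\Phi_s(\xi)$. The \emph{mass} of a set of particles is the $\nu$-measure of their initial points; growth is accounted for at the end. Some particles will be \emph{discarded}, which only means that we do not prescribe their motion.

\smallskip
\emph{Step 1: blocks.} Partition $\R^n$ into cubes $Q$ of side $1/\delta$. By averaging over translations of the grid, we may assume that the particles starting within distance $2$ of the faces have mass at most $4n\delta|\nu|$. Discard them. The others stay at distance at least $1$ from the faces.

Let $x_Q$ be the center of $Q$ in the original coordinates, and put $w_Q(\sigma)\doteq F_t(\sigma,\nu,x_Q)$. By \eqref{eq:liptime}, \emph{whatever feedback is used}, the velocity at $\xi\in Q$ differs from $w_Q(\lambda_s(\xi))$ by at most
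\begin{equation}\label{eq:frozen}
C\big(h/\delta+\omega(h)\big)\le\delta^{9^{n+1}} .
\end{equation}
Let $\nu_Q,\pi_Q$ be the restrictions of $\nu,\pi$ to $Q$. We will arrange that
\begin{align}
\sum_Q W_1\Big(\Phi_{1\sharp}\nu_Q,\ \big(\xi+w_Q(\sigma)\big)_\sharp\pi_Q\Big)&\le C\delta,\label{eq:goal1}\\
\sum_Q\Big|\int_0^1\!\!\int\lambda_s(\Phi_s)\d\nu_Q\d s-\int\sigma\d\pi_Q\Big|&\le C\delta .\label{eq:goal2}
\end{align}
The second line compares measures on $U$ in total variation. In Steps 2--4 we work in one of the finitely many blocks that carry mass.

\smallskip
\emph{Step 2: thick directions.} The set $w_Q(\Sigma)\subset\B$ is convex and compact. By John's theorem~\cite{John}, applied in its affine hull, it contains a possibly degenerate ellipsoid whose $n$-fold dilation about its center $\bar w$ contains $w_Q(\Sigma)$.

Put $r_i\doteq\delta^{9^i}$. One of the $n+1$ intervals $[r_{i+1},r_i)$, $0\le i\le n$, contains no semi-axis length of the ellipsoid. Let $r\in[r_n,\delta]$ be its right endpoint. Choose an orthonormal basis $e_1,\dots,e_n$ of principal axes in which the first $d$ semi-axes are at least $r$ and the others are less than $r^9$. The cases $d=0$ and $d=n$ are allowed.

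Let $W\doteq\operatorname{span}\{e_1,\dots,e_d\}$, and let $v(\sigma)$ be the orthogonal projection of $w_Q(\sigma)-\bar w$ onto $W$. Then $v$ is affine, $|v|\le2$, and $|w_Q-\bar w-v|\le nr^9$. From now on, positions in $Q$ are written in the basis $(e_i)$ and in the frame moving with velocity $\bar w$. By \eqref{eq:frozen}, the particles in $Q$ obey
\begin{equation}\label{eq:motion}
\dot\xi\in v\big(\lambda_s(\xi)\big)+r^8\B .
\end{equation}

If $d\ge1$, choose $\sigma_i^\pm\in\Sigma$ with $v(\sigma_i^\pm)=\pm re_i$. For $\zeta\in W$ with all $|\zeta_i|\le r/n$, set
\[
\Lambda(\zeta)\doteq\frac1{2d}\sum_{i=1}^d\Big[\Big(1+\frac{d\,\zeta_i}{r}\Big)\sigma_i^++\Big(1-\frac{d\,\zeta_i}{r}\Big)\sigma_i^-\Big].
\]
If $d=0$, set $\Lambda(0)\doteq\sigma_0$. In both cases $\Lambda(\zeta)\in\Sigma$ and $v(\Lambda(\zeta))=\zeta$.

\smallskip
\emph{Step 3: gathering.} Take a grid of boxes with side $r^3$ in the first $d$ coordinates and side $r^7$ in the others. Boxes with the same last $n-d$ coordinates form a \emph{layer}. Discard the particles that start within $r^7$ of a face orthogonal to some $e_i$ with $i\le d$, or within $2r^8$ of any other face. For a suitable translation of the grid, their mass is at most $4nr\,\nu(Q)$. The remaining particles in the box with center $z$ form the \emph{cluster} $z$. Clusters of zero mass are ignored.

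Choose a smooth $r^3$-periodic function $\kappa\colon\R\to[-1,1]$ equal to $-1$ on $[r^7,r^3/2-r^7]$ and to $1$ on the opposite interval. For $0\le s<\delta$, use the feedback $\Lambda(\zeta)$ with
\[
\zeta_i=\frac rn\,\kappa(\xi_i-z_i),\qquad i\le d .
\]
By periodicity it does not depend on the choice of the center $z$. Within distance $1/2$ of $\partial Q$, join it smoothly to the constant $\sigma_0$, which is also used in empty blocks.

For a particle of the cluster $z$ and $i\le d$, the quantity $|\xi_i-z_i|$ decreases at rate at least $r/n-r^8\ge r^2$ while it lies in $[r^7,r^3/2-r^7]$. The other coordinates have speed at most $r^8$. Hence at time $\delta$
\begin{equation}\label{eq:cluster}
|\xi_i-z_i|\le r^7\quad(i\le d),\qquad |\xi_i-z_i|\le r^7/2-(2-\delta)r^8\quad(i>d).
\end{equation}

\smallskip
\emph{Step 4: routes without crossings.} Let $\Gamma\doteq r^3\mathbb Z^d\subset W$. For $\sigma\in\Sigma$, round down the coordinates of $(1-\delta)v(\sigma)$ to obtain $q(\sigma)\in\Gamma$, and put
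\[
\hat\sigma\doteq(1-\delta)\sigma+\delta\,\Lambda\Big(\frac{q(\sigma)-(1-\delta)v(\sigma)}{\delta}\Big).
\]
This is well defined because $r^3/\delta\le r/n$. We have
\begin{equation}\label{eq:round}
v(\hat\sigma)=q(\sigma),\qquad |\hat\sigma-\sigma|\le2\delta,\qquad |q(\sigma)-v(\sigma)|\le4\delta .
\end{equation}

A \emph{route} is a pair $(z,q)$, where $z$ is a cluster and $q\in\Gamma\cap2\B$. A \emph{schedule} assigns to every route a measure $\alpha_{z,q}=m_{z,q}\sigma_{z,q}$ on $U$, with $m_{z,q}\ge0$, $\sigma_{z,q}\in\Sigma$ and $m_{z,q}\big(v(\sigma_{z,q})-q\big)=0$. Its \emph{departures}, \emph{arrivals} and \emph{consumption} are
\[
\sum m_{z,q}\,\delta_z,\qquad \sum m_{z,q}\,\delta_{z+q},\qquad \sum\alpha_{z,q}.
\]
We obtain a first schedule by letting $\alpha_{z,q}$ be the $\pi$-integral of $\hat\sigma$ over the pairs $(\xi,\sigma)$ with $\xi$ in the cluster $z$ and $q(\sigma)=q$. The schedules with the same departures, arrivals and consumption form a weakly compact set. Fix one of them that minimizes $\sum m_{z,q}|q|^2$, and retain only its routes of positive mass.

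No two distinct retained routes satisfy $z+\tau q=z'+\tau q'$ with $0<\tau<1$. Suppose they do; then $q\ne q'$. Remove a small mass $\epsilon$ from each. Send mass $\epsilon$ from $z$ and mass $\epsilon$ from $z'$ with the respective controls
\[
\tau\sigma_{z,q}+(1-\tau)\sigma_{z',q'},\qquad \tau\sigma_{z',q'}+(1-\tau)\sigma_{z,q}.
\]
Their velocities are $z'+q'-z$ and $z+q-z'$. They belong to $\Gamma\cap2\B$, since $z-z'\in W$ implies $z-z'\in\Gamma$. Departures, arrivals and consumption are unchanged, while the minimized sum drops by $2\epsilon\tau(1-\tau)|q-q'|^2$. This is a contradiction.

It follows that retained routes with $z\ne z'$ in the same layer satisfy
\begin{equation}\label{eq:sep}
|(z+\tau q)-(z'+\tau q')|\ge r^6/4\qquad\text{for }0\le\tau\le1-\delta .
\end{equation}
Indeed, both $z-z'$ and $q-q'$ lie in $\Gamma$. If they are linearly independent, they span a parallelogram of area at least $r^6$, and \eqref{eq:sep} follows from $|q-q'|\le4$. Otherwise $q-q'=\theta(z-z')$ for a scalar $\theta$. The absence of crossings forces $\theta\ge-1$, so the distance is at least $\delta r^3$.

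\smallskip
\emph{Step 5: splitting.} Apply the feedback of Step 3 in all blocks at once, and solve the nonlocal equation up to $s=\delta$. The positions of the particles of the cluster $z$ now have a definite distribution $\rho^z$. Its mass is $\sum_qm_{z,q}$, and $a(\rho^z)\le a(\nu)$ because the flow is injective.

Apply Lemma~\ref{lem:split} to $\rho^z$ and the retained routes from $z$, with $\eta=r^8$ and $\epsilon=\delta|\rho^z|$. We get compact sets $K_{z,q}$. The particles of the cluster outside these sets are called \emph{lost}. Consider the compact tubes
\[
\mathcal T_{z,q}\doteq\big\{(\delta+\tau,\xi):\ 0\le\tau\le1-\delta,\ \ \xi\in K_{z,q}+\tau(q+r^8\B)\big\}.
\]
They are pairwise disjoint, for the following reasons.
\begin{itemize}
\item For tubes from the same cluster, this is Lemma~\ref{lem:split}.
\item By \eqref{eq:cluster}, each tube stays within $(\sqrt n+1)r^7$ of $z+\tau q$. So \eqref{eq:sep} separates different clusters in one layer.
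\item For $i>d$, a tube satisfies $|\xi_i-z_i|\le r^7/2-r^8$. This separates different layers.
\item In the fixed frame, a tube starts at distance at least $2-\delta$ from $\partial Q$ and propagates with speed at most $|\bar w+q|+r^8\le1+2r^8$. So it remains in the interior of its block.
\end{itemize}

There are finitely many tubes. A smooth partition of unity gives a blended feedback on $[\delta,1]$ that equals $\sigma_{z,q}$ in a neighborhood of each $\mathcal T_{z,q}$. The inclusion \eqref{eq:motion} holds for the actual nonlocal solution under this feedback. Hence a particle that is in $K_{z,q}$ at time $\delta$ lies in $\mathcal T_{z,q}$ for as long as it has not left that neighborhood. By continuity, it stays in the tube up to $s=1$.

\smallskip
\emph{Step 6: errors.} The boxes of all clusters have disjoint interiors and volume at least $r_n^{7n}$, and they lie in $h^{-1}E+\B$. So there are at most $Ch^{-n}r_n^{-7n}$ clusters, each with at most $Cr_n^{-3n}$ routes. By \eqref{eq:atoms} we have $a(\nu)\le Ch^{3n}$, and by hypothesis $h\le r_n^9$. The lost mass is therefore at most
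\[
\delta|\nu|+Ch^{2n}r_n^{-13n}\le C\delta .
\]
The discarded mass is also at most $C\delta$.

We check \eqref{eq:goal1} in the moving frame of each block. For a discarded particle, both the actual and the planned endpoints lie within distance $2$ of its initial point. For the other particles, \eqref{eq:round} shows that the planned endpoint is within $C\delta$ of $z+q(\sigma)$, and the distribution of these points is the measure of arrivals. The particles from $K_{z,q}$ actually end within $C\delta$ of $z+q$. The lost particles of the cluster $z$ have mass $\sum_q(m_{z,q}-\rho^z(K_{z,q}))$. They can thus be matched, at bounded distance, with the unfilled arrivals of the routes from $z$. This proves \eqref{eq:goal1}.

The particles from $K_{z,q}$ use the control $\sigma_{z,q}$ throughout $[\delta,1]$. Together with \eqref{eq:round}, this shows that each of the two measures in \eqref{eq:goal2} differs from the consumption by at most $2\delta\,\nu(Q)$ plus twice the mass discarded or lost in $Q$. This proves \eqref{eq:goal2}.

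Return to the original coordinates, and let $\|\phi\|_{\Lip}\le1$. The endpoint $X$ and the growth factor $Y$ of a particle that starts in $Q$ satisfy
\[
Y\phi(X)=\phi(X)+h\,\phi(x_Q)\int_0^1G_t\big(\lambda_s(\Phi_s),\nu,x_Q\big)\d s+O(\delta h).
\]
On the same block, the integrand that defines $\mathcal E\pi$ equals
\[
\phi\big(x+hw_Q(\sigma)\big)+h\,\phi(x_Q)\,G_t(\sigma,\nu,x_Q)+O(\delta h).
\]
Integrate these expressions against $\nu_Q$ and $\pi_Q$, and sum over $Q$. The first terms differ by at most $C\delta h$ by \eqref{eq:goal1}, and so do the second terms by \eqref{eq:goal2}. The running cost is treated like the second terms, with $L$ in place of $\phi\,G$.
\end{proof}

\subsection{Relaxation Theorem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as1} hold, and put $\gamma\doteq10^{-n-1}$. Let $\vartheta\in\mathcal P(E_0)$, and let $(\mu,\lambda)$ be a generalized process with $\mu_0\in\mathcal P(E_0)$. For every $h>0$ with $h^{3n}\ge a(\vartheta)$ there is a well-posed feedback $u$ with finitely many values whose trajectory $\nu$ from $\vartheta$ satisfies
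\[
\max_{t\in I}\|\nu_t-\mu_t\|_K+|J(\nu,u)-J(\mu,\lambda)|\le C\Big(\|\vartheta-\mu_0\|_K+\big(h+\omega(h)\big)^{\gamma}\Big).
\]
The constant $C$ does not depend on $\vartheta$, $(\mu,\lambda)$ or $h$. If Assumption~\ref{as2} also holds, the same estimate is achieved by a well-posed feedback of class $C^\infty$.
\end{theorem}

\begin{proof}
Put $\delta\doteq(h+\omega(h))^\gamma$. The left-hand side is bounded by a constant, so any constant control will do if $\delta>\delta_0$ or $h>T$. Otherwise, divide $I$ by points $t_k$ into equal steps of length $h'\in[h/2,h]$. The hypotheses of Proposition~\ref{prop:step} hold with $h'$ in place of $h$.

Suppose that a blended feedback has been defined up to $t_k$, and let $\Delta_k\doteq\|\nu_{t_k}-\mu_{t_k}\|_K$. Choose a plan over $\nu_{t_k}$ by Lemma~\ref{lem:euler}, and realize it by Proposition~\ref{prop:step}. Then
\[
\Delta_{k+1}\le(1+Ch')\Delta_k+C\delta h',
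\]
and the running costs on this step differ by at most $Ch'(\Delta_k+\delta)$. The discrete Gronwall lemma gives $\Delta_k\le C(\Delta_0+\delta)$ for all $k$. Intermediate times are covered by \eqref{eq:liptime}. It remains to apply Lemma~\ref{lem:chatter} with accuracy $\delta$.
\end{proof}

\begin{remark}
Suppose that $U$ is convex and $F,G,L$ are affine in $u$. In Lemma~\ref{lem:chatter} we may then replace each $\sigma_j$ by a measure with the same barycenter, supported on finitely many extreme points of $U$. So the finite-valued feedback in Theorem~\ref{thm:main} can be taken bang-bang.
\end{remark}

\section{Consequences for Optimal Control}

\subsection{Absence of a Gap}

\begin{theorem}\label{thm:gap}
Let $\vartheta\in\mathcal P(E_0)$.
\begin{enumerate}
\item If $\vartheta$ has no atoms and Assumption~\ref{as1} holds, the set of generalized trajectories from $\vartheta$ is the uniform closure of the set of trajectories of well-posed feedbacks. The value $V(\vartheta)$ is attained and equals $V_{\rm wp}(\vartheta)$. Under Assumption~\ref{as2}, smooth feedbacks suffice in both statements.
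\item If $\vartheta$ has an atom, then for $U=\B$, $F=u$ and $G=L=0$ there is a Lipschitz cost $\ell$ with $V(\vartheta)<V_{\rm wp}(\vartheta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By \eqref{eq:liptime} and the compactness of $\mathcal K$, any sequence of processes has a subsequence whose trajectories converge uniformly. We may also assume that the measures $\lambda_t(x)(\mathrm du)\,\mu_t(\mathrm dx)\d t$ converge weakly. Disintegrate the limit. By uniform continuity of the coefficients, the weak form of \eqref{eq:law} and the running cost pass to the limit. Thus the set of generalized trajectories is compact and $V(\vartheta)$ is attained. The other assertions follow from Theorem~\ref{thm:main} with $h\to0$.

2. Let $\varrho_t$ be the uniform probability measure on $t\B$. Lemma~\ref{lem:ind}, applied to agents with random constant velocities, shows that $\mu_t\doteq\vartheta*\varrho_t$ is a generalized trajectory. For $\ell\doteq\|\cdot-\mu_T\|_K$ we get $V(\vartheta)=0$.

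Under a well-posed feedback, the final state $\nu_T$ has an atom of mass at least $a(\vartheta)$ at some point $x_0$. The density of $\mu_T$ is bounded. Testing with $(r-|x-x_0|)_+$, $r\le1$, gives $\ell(\nu_T)\ge r\,(a(\vartheta)-Cr^n)$. For small $r$ this is a positive bound independent of the feedback.
\end{proof}

\begin{remark}
For autonomous coefficients, $\mu_0=\vartheta$ and $a(\vartheta)>0$, Theorem~\ref{thm:main} gives the error $C\,a(\vartheta)^{\gamma/(3n)}$. We have not optimized this exponent. It cannot exceed $1/n$: if $\vartheta$ in the second part of the proof consists of $N$ equal atoms, testing with $\min\{1,\operatorname{dist}(\cdot,\spt\nu_T)\}$ gives $\ell(\nu_T)\ge N^{-1/n}/C$.
\end{remark}

\subsection{Barycentric Projection, Finite Populations and Ensemble Controls}

The barycentric projection of~\cite{PS25} is defined by $\langle\beta(\rho),\phi\rangle\doteq\int y\,\phi(x)\d\rho(x,y)$. The lifted problem is to minimize $\ell(\beta(\rho_T))+\int_I\int yL\d\rho_t\d t$ over solutions, with supports in a common compact set, of
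\begin{equation}\label{eq:lift}
\partial_t\rho+\nabla_x\cdot(F\rho)+\partial_y(yG\rho)=0,\qquad \rho_0=\vartheta\otimes\delta_1 .
\end{equation}
Here the coefficients are evaluated at $(u_t(x,y),\beta(\rho_t),x)$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as1} hold, and let $\vartheta\in\mathcal P(E_0)$ have no atoms.
\begin{enumerate}
\item The lifted problem with Borel feedbacks $u_t(x,y)$ has the value $V_{\rm wp}(\vartheta)$. So does the problem in which each initial point receives its own measurable control.
\item Let finitely supported measures $\vartheta^N\in\mathcal P(E_0)$ converge to $\vartheta$. Let $V^N$ be the value for the corresponding weighted agents with individual controls, as in \eqref{eq:agents}. Then $V^N\to V(\vartheta)$. For every $\epsilon>0$ there is one well-posed feedback, smooth under Assumption~\ref{as2}, whose cost from $\vartheta^N$ is at most $V^N+\epsilon$ for all large $N$.
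\item Let Assumption~\ref{as2} hold. Fix a nonnegative $\chi\in C_c^\infty(\R^n)$ whose integer translates sum to $1$. Restrict $(P)$ to the controls
\[
u_t(x)=\sum_{i\in\mathbb Z^n}\chi(kx-i)\,u^i_t,\qquad u^i\in L^\infty(I;U).
\]
Only finitely many $u^i$ affect the motion, so this is an ensemble control problem. Its value tends to $V(\vartheta)$ as $k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Both classes contain the motions generated by well-posed feedbacks. By Lemma~\ref{lem:ind}, both produce generalized processes with the same cost; for \eqref{eq:lift}, first apply Lemma~\ref{lem:sup} in $\R^{n+1}$ with $g=0$. Their values thus lie between $V(\vartheta)$ and $V_{\rm wp}(\vartheta)$, which coincide.

2. Lemma~\ref{lem:ind} gives $V^N\ge V(\vartheta^N)$. The compactness argument in Theorem~\ref{thm:gap} gives $\liminf V(\vartheta^N)\ge V(\vartheta)$. Choose a well-posed feedback, smooth under Assumption~\ref{as2}, whose cost from $\vartheta$ is below $V(\vartheta)+\epsilon/2$. Its costs from $\vartheta^N$ converge to that cost, and they are at least $V^N$. Both claims follow.

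3. Each of these values is at least $V(\vartheta)$. Given an almost optimal smooth feedback $u$, take $u^i_t=u_t(i/k)$. The resulting controls converge to $u$ uniformly on $I\times E$. The closed-loop coefficients of $u$ are Lipschitz, so the trajectories and the costs converge by the Gronwall argument of Lemma~\ref{lem:chatter}.
\end{proof}

Two examples show the limits of this equivalence.

\begin{example}[With atoms, the lift can change the value]
Let $n=T=1$, $U=[-1,1]\times[-\frac12,\frac12]$, $F=u^1$, $G=u^2$ and $L=0$. Take
\[
\vartheta=\tfrac13\delta_0+\tfrac23\delta_1,\qquad \ell(\mu)=\big\|\mu-\tfrac23\delta_0-\tfrac13\delta_1\big\|_K .
\]
The lifted curves $\big(t,\exp(\frac1{2\pi}\sin\pi t)\big)$ and $(1-t,1)$ are admissible and never occupy the same point at the same time. A smooth feedback $u_t(x,y)$ realizes both, at zero cost.

A Lipschitz feedback $u_t(x)$ preserves the order of the two agents. Its final state is $m_1\delta_{x_1}+m_2\delta_{x_2}$ with $x_1\le x_2$ and $m_1\le\sqrt e/3<2/3$. Such states form a closed subset of $\mathcal K$ that misses the target. Hence the original and the lifted problems have different values in the class of smooth feedbacks.
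\end{example}

\begin{example}[Without atoms, only the projection need be approximable]\label{ex:lift}
Let $n=1$, $T=3$, $U=[-1,1]$, $F=u$ and $G=\arctan x$, and let $\vartheta$ be uniform on $[0,1]$. Under a Lipschitz feedback $u_t(x)$, both $X_T$ and $Y_T$ increase with the initial point. So $(x-x')(y-y')\ge0$ holds $\rho_T\otimes\rho_T$-almost everywhere, and this property survives weak limits.

Now let the agent starting at $x$ rest until $t=1$ and then move with velocity $-x$. We get $X_T(x)=-x$ and $Y_T(x)=e^{\arctan x}$, which violates the inequality. Thus the lifted trajectory of this motion, and a fortiori its trajectory in the Hilbert space, is not a limit of those generated by Lipschitz feedbacks $u_t(x)$. By Theorem~\ref{thm:main}, its barycentric projection is such a limit.
\end{example}

\section{Conclusion}

For balance laws with a semi-linear source, Lipschitz coefficients and a compact control set, well-posed and generalized feedbacks have the same trajectories up to closure whenever the initial measure has no atoms. No other initial measure has this property for all such systems. For nonatomic data, the barycentric reduction of~\cite{PS25} therefore preserves the optimal value when the controls depend on the position. Under Assumption~\ref{as2}, this value is also a limit of values of ensemble control problems.

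We have not determined the best exponent in Theorem~\ref{thm:main}. Nor have we described the closure of the well-posed trajectories of a given system when atoms are present.

\end{document}
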